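# A Short Proof of the Equilibrium Theorem for Updating Sets of Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the game, due to Grünwald and Halpern, in which an agent chooses a decision rule and a bookie chooses a distribution from a closed set $\mathcal P$. Their main theorem says that there is a Nash equilibrium in which the bookie mixes finitely many distributions, and that such equilibria solve the agent's minimax problem. We give a short, self-contained proof that uses no minimax theorem, no separating hyperplane, and no form of Carathéodory's theorem. The bookie's strategy is built by mixing two distributions at a time, and the only tools are compactness and the connectedness of a line segment. We also show by example that the published statements need two small corrections.

## 1 INTRODUCTION

Suppose that an agent knows only that the joint distribution of $X$ and $Y$ lies in a set $\mathcal P$, and must act after seeing $X$. Should she guard against the worst distribution in $\mathcal P$, or against the worst one after conditioning? Grünwald and Halpern [2008] (GH below) answer that it depends on her opponent. The first policy is equilibrium play against a bookie who picks the distribution before $X$ is seen, and the second against one who picks it afterwards. This answer rests on their Theorem 3.1, which we take to be their main theorem, and on its conditional version, Theorem 3.2.

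The hard part is to show that an equilibrium exists in which the bookie's strategy has *finite support*, although $\mathcal P$ may be infinite and nonconvex. The proof of Grünwald and Halpern [2007, 2011] relies on a minimax theorem of Grünwald and Dawid [2004]. The standard self-contained route to results of this kind [Blackwell and Girshick 1954] has two separate parts. First, one proves Carathéodory's theorem and deduces that the set of finite mixtures of elements of $\mathcal P$ is compact. Second, one proves a minimax theorem for compact convex sets. The first part is not a formality: without it, the optimal strategy is known only to be a limit of finite mixtures.

The second part has been simplified many times. Instead of separating two convex sets, one can minimize an integral of squared regrets [Nikaidô 1959; Calder 2025]. One can also impose the opponent's strategies one at a time [Kneser 1952], using connectedness at each step [Wu 1959; Joó 1980; Komiya 1988; Kindler 2005; Frenk and Kassay 2006]; see also [Rischel 2026]. This is known as the *level-set method*, and it is the closest earlier work. But all these arguments produce optimal strategies only in sets already known to be compact and convex (or suitably connected), so they leave the first part to be done.[^1]

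We show that the first part can be dropped. Our induction and our use of connectedness come from the level-set method. What we add is the observation that each step needs mixtures of only *two* distributions, and that the two-point mixtures of a compact set obviously form a compact set. The induction can therefore start from $\mathcal P$ itself, and a single lemma yields both the equilibrium and its finite support. Combining two objects at a time is also the idea behind Fourier–Motzkin elimination, which Voorneveld [2024] applies to finite matrix games.

[^1]: The accounts of GH's proof and of the older literature are partly from memory. No proof below depends on them.

## 2 NOTATION AND DEFINITIONS

**Preliminaries:** The sets $\mathcal X$ of observations, $\mathcal Y$ of outcomes, and $\mathcal A$ of actions are finite and nonempty. We write $\Delta(S)$ for the set of distributions on $S$. As in GH, $\mathcal P$ is a nonempty closed subset of $\Delta(\mathcal X\times\mathcal Y)$, and
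$$\mathcal P\mid X=x\;=\;\{\Pr(\cdot\mid X=x):\Pr\in\mathcal P,\ \Pr(X=x)>0\}.$$
The set of finite mixtures of elements of $\mathcal P$ is $\mathrm{conv}(\mathcal P)$. The *segment* $[p,q]$ is $\{(1-t)p+tq:0\le t\le1\}$.

**Decision Rules and Losses:** A *decision rule* is a map $\delta:\mathcal X\to\Delta(\mathcal A)$. The rules form a compact convex set $\mathcal D$. A rule is *deterministic* if each $\delta(x)$ is a point mass; there are finitely many such rules. Given a loss function $L:\mathcal Y\times\mathcal A\to\mathbb R$, the expected loss, which GH write $E_{\Pr}[L_\delta]$, is
$$\ell(\Pr,\delta)=\sum_{x,a}\delta(x)(a)\sum_y\Pr(x,y)L(y,a).$$
Note that $\ell$ is continuous, and affine in each argument. Moreover, $\ell(\Pr,\cdot)$ is always minimized by a deterministic rule: for each $x$, choose an action that minimizes the inner sum.

**The Games:** In the *$\mathcal P$-game*, the bookie privately picks $\Pr\in\mathcal P$, and $(x,y)$ is drawn from $\Pr$. The agent sees $x$, picks an action $a$, and pays the bookie $L(y,a)$. Her strategy is a rule $\delta$, and his is a distribution $\pi$ over $\mathcal P$.

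Suppose that $\pi^*$ has finite support and *mean* $\Pr^*=\sum_{\Pr}\pi^*(\Pr)\Pr$. The expected payment under $(\pi^*,\delta)$ is then $\ell(\Pr^*,\delta)$. A randomized deviation by the bookie pays an average of what deterministic ones pay. Thus, $(\pi^*,\delta^*)$ is a *Nash equilibrium* exactly if
$$\ell(\Pr,\delta^*)\le\ell({\Pr}^*,\delta^*)\le\ell({\Pr}^*,\delta)\quad\text{for all }\Pr\in\mathcal P,\ \delta\in\mathcal D.\tag{1}$$

In the *$\mathcal P$-$x$-game*, both players have already seen $X=x$. The bookie picks from $\mathcal P\mid X=x$, and the agent picks a randomized action $\delta(x)$.

## 3 THE EQUILIBRIA OF THE TWO GAMES

We keep GH's numbering for the two theorems.

**Theorem 3.1:** *Let $\mathcal P\subseteq\Delta(\mathcal X\times\mathcal Y)$ be nonempty and closed.*

*(a) In some Nash equilibrium $(\pi^*,\delta^*)$ of the $\mathcal P$-game, $\pi^*$ has finite support.*

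*(b) Let $(\pi^*,\delta^*)$ be any such equilibrium, and let $\Pr^*$ be the mean of $\pi^*$. Then*

*(i) $\ell(\Pr',\delta^*)=\max_{\Pr\in\mathcal P}\ell(\Pr,\delta^*)$ whenever $\pi^*(\Pr')>0$;*

*(ii) we have*
$$\begin{aligned}
\ell({\Pr}^*,\delta^*)&=\min_{\delta\in\mathcal D}\ell({\Pr}^*,\delta)\\
&=\max_{\Pr\in\mathrm{conv}(\mathcal P)}\ \min_{\delta\in\mathcal D}\ell(\Pr,\delta)\\
&=\min_{\delta\in\mathcal D}\ \max_{\Pr\in\mathcal P}\ell(\Pr,\delta)\\
&=\max_{\Pr\in\mathcal P}\ell(\Pr,\delta^*);
\end{aligned}$$

*(iii) $\mathrm{conv}(\mathcal P)$ can be replaced by $\mathcal P$ in (ii) if and only if the game has an equilibrium in which the bookie does not randomize.*

**Theorem 3.2:** *Suppose that $\mathcal P\mid X=x$ is nonempty. If it is closed, then Theorem 3.1 holds for the $\mathcal P$-$x$-game, with $\mathcal P\mid X=x$ in place of $\mathcal P$. Part (b) holds even if it is not closed, with $\min\max$ read as $\min\sup$.*

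These statements depart from GH's in two places. First, GH write $\mathcal P$ where (ii) has $\mathrm{conv}(\mathcal P)$. For convex $\mathcal P$ there is no difference, and we have added (iii) to say exactly when their version is true. As the following example shows, it is not always true.

**Example 3.3:** Let $\mathcal X$ be a singleton, $\mathcal Y=\mathcal A=\{0,1\}$, and $L(y,a)=|y-a|$. Let $\mathcal P$ consist of the two point masses. An agent who knows the distribution loses nothing, so $\max_{\Pr\in\mathcal P}\min_\delta\ell(\Pr,\delta)=0$. But playing 1 with probability $t$ has worst-case loss $\max(t,1-t)$, so $\min_\delta\max_{\Pr\in\mathcal P}\ell(\Pr,\delta)=1/2$. ∎

Second, GH take maxima over $\mathcal P\mid X=x$ without explicitly assuming that it is closed. It is closed if every $\Pr\in\mathcal P$ gives $X=x$ positive probability, since it is then a continuous image of $\mathcal P$. Without some such assumption, there may be no equilibrium at all.

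**Example 3.4:** Let $\mathcal X=\mathcal Y=\mathcal A=\{0,1\}$ and $L(y,a)=y$. The set $\mathcal P=\{\Pr:\Pr(0,0)\ge\Pr(0,1)^2\}$ is closed and convex. After $X=0$ is seen, the bookie's payoff is $\Pr(Y=1\mid X=0)$. This is always less than 1, because $\Pr(0,0)=0$ forces $\Pr(X=0)=0$. Taking $\Pr(0,1)=t$ and $\Pr(0,0)=t^2$ for small $t>0$ gives payoff $1/(1+t)$, which tends to 1. Thus, every strategy of the bookie can be improved on. ∎

## 4 MIXING TWO DISTRIBUTIONS AT A TIME

The agent's strategy is easy to find. Since $\ell$ is uniformly continuous, the worst-case loss $\max_{\Pr\in\mathcal P}\ell(\Pr,\delta)$ is continuous in $\delta$, so it attains a minimum $v$ on $\mathcal D$. Against each rule, the bookie then has a distribution that earns him at least $v$. We need one finite mixture that does so against all rules.

**Definition 4.1:** A distribution $Q$ *beats* a rule $\delta$ if $\ell(Q,\delta)\ge v$. A set $\mathcal Q\subseteq\Delta(\mathcal X\times\mathcal Y)$ is *adequate* if it is compact and every rule is beaten by some element of $\mathcal Q$. ∎

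Thus, $\mathcal P$ is adequate, and every adequate set is nonempty. We use three facts. The first two hold because $\ell$ is affine in each argument, and the third says that segments are connected.

- **F1.** If $Q_0$ and $Q_1$ both beat a rule, then so does every element of $[Q_0,Q_1]$.
- **F2.** If $Q$ beats some element of $[\delta_0,\delta_1]$, then it beats $\delta_0$ or $\delta_1$.
- **F3.** Two nonempty closed sets whose union is a segment have a point in common.

The following lemma says that, by mixing pairs, the bookie can commit to beating any given rule and still have an answer to every other rule.

**Lemma 4.2:** *If $\mathcal Q$ is adequate and $\delta_0$ is a rule, then the following set is adequate:*
$$\mathcal Q[\delta_0]=\{R: R\text{ beats }\delta_0\text{, and }R\in[Q_0,Q_1]\text{ for some }Q_0,Q_1\in\mathcal Q\}.$$

**Proof:** The union of the segments $[Q_0,Q_1]$ is a continuous image of $\mathcal Q\times\mathcal Q\times[0,1]$, and beating $\delta_0$ is a closed condition. So $\mathcal Q[\delta_0]$ is compact. Given a rule $\delta_1$, we must find a point on one of these segments that beats both $\delta_0$ and $\delta_1$.

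For $i=0,1$, let
$$S_i=\{\gamma\in[\delta_0,\delta_1]:\text{some }Q\in\mathcal Q\text{ beats both }\gamma\text{ and }\delta_i\}.$$
Each $S_i$ is closed, being the projection of a compact set of pairs $(Q,\gamma)$. By adequacy, $\delta_i\in S_i$. By adequacy and F2, $S_0\cup S_1=[\delta_0,\delta_1]$. So F3 gives a rule $\gamma\in S_0\cap S_1$. For $i=0,1$, choose $Q_i\in\mathcal Q$ that beats both $\gamma$ and $\delta_i$, and let
$$T_i=\{R\in[Q_0,Q_1]:R\text{ beats }\delta_i\}.$$
Each $T_i$ is closed and contains $Q_i$. Every $R\in[Q_0,Q_1]$ beats $\gamma$ by F1, and hence lies in $T_0\cup T_1$ by F2. So F3 gives a point of $T_0\cap T_1$, as required. ∎

**Proof of Theorem 3.1(a):** List the deterministic rules as $d_1,\dots,d_m$. Put $\mathcal P_0=\mathcal P$ and $\mathcal P_k=\mathcal P_{k-1}[d_k]$. By Lemma 4.2, each $\mathcal P_k$ is adequate, so we can pick $\Pr^*\in\mathcal P_m$.

By induction and F1, every element of $\mathcal P_k$ is a mixture of at most $2^k$ elements of $\mathcal P$ and beats $d_1,\dots,d_k$. Thus, $\Pr^*$ is the mean of a finitely supported strategy $\pi^*$. It beats every deterministic rule, and hence every rule. If $\delta^*$ is a rule with worst-case loss $v$, then
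$$\ell(\Pr,\delta^*)\le v\le\ell({\Pr}^*,\delta)\quad\text{for all }\Pr\in\mathcal P,\ \delta\in\mathcal D.$$
Averaging the left inequality over $\pi^*$ and taking $\delta=\delta^*$ in the right one gives $\ell(\Pr^*,\delta^*)=v$. So (1) holds. ∎

What remains is the usual verification for saddle points.

**Proof of Theorem 3.1(b):** Let $u=\ell(\Pr^*,\delta^*)$. By (1), $\ell(\Pr,\delta^*)\le u$ for all $\Pr\in\mathcal P$. The $\pi^*$-average of these numbers is $u$, so equality holds on the support of $\pi^*$. This proves (i).

By (1), $\min_\delta\ell(\Pr^*,\delta)=u$, while $\min_\delta\ell(Q,\delta)\le\ell(Q,\delta^*)\le u$ for every $Q\in\mathrm{conv}(\mathcal P)$. So the first two lines of (ii) equal $u$. Similarly, we have seen that $\max_{\Pr\in\mathcal P}\ell(\Pr,\delta^*)=u$, while $\sup_{\Pr\in\mathcal P}\ell(\Pr,\delta)\ge\ell(\Pr^*,\delta)\ge u$ for every $\delta$. So the last two lines equal $u$.

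For (iii), suppose that some $Q\in\mathcal P$ has $\min_\delta\ell(Q,\delta)=u$. Then $\ell(Q,\delta^*)=u$, so the point mass on $Q$ and the rule $\delta^*$ satisfy (1). Conversely, applying (ii) to an equilibrium in which the bookie plays a single $Q\in\mathcal P$ shows that the maximum over $\mathrm{conv}(\mathcal P)$ is attained at $Q$. ∎

**Proof of Theorem 3.2:** Let $\mathcal P'=(\mathcal P\mid X=x)$. For $\Pr\in\mathcal P'$, the loss $\ell(\Pr,\delta)$ depends on $\delta$ only through $\delta(x)$. So the $\mathcal P$-$x$-game is just the $\mathcal P'$-game, and Theorem 3.1 applies if $\mathcal P'$ is closed. The proof of part (b) did not use closedness. ∎

**Example 4.3:** In Example 3.3, identify a distribution with the probability it gives to $Y=1$, so that $\mathcal P_0=\{0,1\}$ and $v=1/2$. Mixing pairs and keeping what beats "play 0" gives $\mathcal P_1=[1/2,1]$. Mixing again and keeping what beats "play 1" gives $\mathcal P_2=\{1/2\}$. The bookie should toss a fair coin. ∎

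## 5 DISCUSSION

We have obtained GH's equilibrium by applying one lemma once for each deterministic rule. In what sense is this simpler than what was known? When $\mathcal X$ is a singleton and $\mathcal P$ consists of the point masses, Theorem 3.1 is the minimax theorem of von Neumann [1928] for the matrix $L$. Every self-contained proof must therefore include a proof of that theorem. The standard route needs Carathéodory's theorem and the compactness of $\mathrm{conv}(\mathcal P)$ as well. Here both are replaced by the first sentence of the proof of Lemma 4.2. The rest of the lemma involves no estimates, derivatives, or auxiliary levels near $v$. For convex $\mathcal P$, the argument reduces to a form of the level-set proof, for which we claim no credit. The gain is that the same few lines now prove the whole theorem, finite support included, for every closed $\mathcal P$.

It is worth noting that the bound of $2^m$ on the size of the support is crude. The theorem asks only for finiteness. Since (1) depends on $\pi^*$ only through its mean, a reader who wants a small support can apply Carathéodory's theorem afterwards, and get one of size at most $|\mathcal X||\mathcal Y|$.
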